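# SHARP BOUNDS ON THE RISK MARGIN OVER ALL INFORMATION FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk margin of a liability is a weighted sum of the expectations of its future one-year conditional expected shortfalls. It depends on the law of the liability and on the filtration through which the liability becomes known. We fix the law and optimize over the filtration. For every integrable law, horizon, confidence level and nonincreasing sequence of weights, the margin is minimized by a valuation that moves in one direction until a single opposite jump settles it. With constant weights, the minimum converges, as the horizon grows, to an infimal convolution of two functionals attached to Perkins' embedding. For laws bounded above, this limit does not depend on the confidence level, under an explicit condition that is sharp up to a factor $e$. The maximum is a covariance with an explicit random variable. For a default loss, both bounds are explicit at every horizon.

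**Résumé.** La marge de risque d'un passif dépend de sa loi et de la filtration qui le révèle. Nous fixons la loi et optimisons la filtration. Le minimum est atteint par une valorisation monotone jusqu'à un unique saut, de sens opposé, qui lève toute incertitude. À poids constants et en horizon long, il converge vers une inf-convolution de deux fonctionnelles liées au plongement de Perkins. Pour une loi à support majoré, cette limite ne dépend pas du niveau de confiance, sous une condition optimale à un facteur $e$ près. Le maximum est une covariance explicite. Le cas d'une perte de défaut est résolu à tout horizon.

## Introduction

A bank or an insurer that carries a liability must hold capital against it every year until maturity. The expected cost of this capital is the risk margin, also called the capital valuation adjustment (KVA). Barrera, Crépey, Diallo, Fort, Gobet, and Stazhynski [1] model each year's capital as the conditional expected shortfall of the coming year's loss, revaluation of the liability included. They compute the margin by a doubly nested simulation. Nested risk estimation in a given model has since become much faster [3, 8].

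The law of the total discounted cash flow can be sampled without any nesting. The inner simulations are needed only because the margin also depends on how this cash flow becomes known. In [1], that is specified by a process $Z$ of observable factors, which the user may choose smaller than the full set of factors [1, Section 4.1 and Remark 4.1]. This raises the following question.

*Given the law of the liability, how small and how large can the choice of the observable factors make the risk margin?*

Engsner, Lindholm, and Lindskog [6] study the effect of the filtration on a related margin in Gaussian models. In a jointly Gaussian model, the yearly capitals are proportional to standard deviations. They therefore add up to at least the capital that would be needed if everything were revealed at once.

We show that general filtrations behave differently. Theorem 2.3 gives the form of a cheapest information flow at every horizon, and Theorem 3.1 computes its long-horizon cost. That cost is at most one standard deviation of the liability, whatever the confidence level. By Theorem 3.2, at regulatory levels it is essentially independent of the level. To our knowledge, this minimization has not been considered before. The maximization is easier, and follows from a covariance argument of game theory [4, 7, 14].

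Section 1 states the problem. Section 2 describes the extremal information flows, and Section 3 studies long horizons. Section 4 treats a default loss. Section 5 compares the results with earlier work. The longer proofs are in Appendix A.

**Remark 0.1.** Our filtrations are only required to reveal the total cash flow by maturity, as is appropriate for a liability settled at that date. If intermediate payments must also be observed, the bounds remain valid but need not be attained.

## 1. The Risk Margin as a Function of the Information Flow

Fix an integer horizon $T\ge1$ and a level $\alpha\in(0,1)$, and set $\kappa:=\alpha/(1-\alpha)$. The expected shortfall of an integrable loss $L$ with quantile function $q_L$ is (see [16])

$$\mathrm{ES}(L):=\frac1{1-\alpha}\int_\alpha^1q_L(u)\,du=\min_{\xi\in\mathbb R}\Big\{\xi+\frac{\mathbb E[(L-\xi)^+]}{1-\alpha}\Big\}.\tag{1.1}$$

It is at least $\mathbb E[L]$, concave in the law of $L$, and $(1-\alpha)^{-1}$-Lipschitz in $L^1$. We write $\mathbb E_t$ and $\mathrm{ES}_t$ for the conditional versions given $\mathcal F_t$. If $\mathbb E_t[L]=0$ and $D$ is $\mathcal F_t$-measurable, the choices $\xi=D,-D,0$ give

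$$L\le D\Rightarrow \mathrm{ES}_t(L)\le D,\qquad L\ge-D\Rightarrow\mathrm{ES}_t(L)\le\kappa D,\qquad \mathrm{ES}_t(L)\le\frac{\mathbb E_t[L^+]}{1-\alpha}.\tag{1.2}$$

### 1.1. Annual Formulation

Let $X$ be the total discounted cash flow minus its mean. We are given its law $\mu$ and weights $w$.

**H1.** *$\mu$ is a probability measure on $\mathbb R$ with a finite first moment and mean zero.*

**H2.** *$w_0\ge w_1\ge\dots\ge w_{T-1}>0$.*

A *model* for $\mu$ is a martingale $(M_t,\mathcal F_t)_{0\le t\le T}$, on any probability space, with $M_0=0$ and $X=M_T\sim\mu$. Its yearly losses are $L_{t+1}:=M_{t+1}-M_t$, and its risk margin is

$$R_w(M):=\sum_{t=0}^{T-1}w_t\,\mathbb E\big[\mathrm{ES}_t(L_{t+1})\big].\tag{1.3}$$

We denote by $\underline R_w(\mu)$ and $\overline R_w(\mu)$ the infimum and the supremum of (1.3) over all models for $\mu$. Constant weights correspond to the cost-of-capital formula of insurance. For unit weights we write $V_T(\mu):=\underline R_w(\mu)$.

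The σ-field $\mathcal F_0$ need not be trivial, so models can be mixed by a draw at time $0$. With a trivial $\mathcal F_0$, the same draw takes one extra year and costs nothing. The extremal filtrations below are generated by finitely many real variables, so they come from a Markov factor process $Z$ that records their history.

### 1.2. Continuous-Time Formulation

Let $(M_s)_{s\ge0}$ be a martingale with $M_0=0$ and $M_s=X\sim\mu$ for $s\ge T$. When the realized and future losses refer to the same cash flows, as in the case study of [1], the risk margin [1, (4.4)] at hurdle rate $h>0$ is

$$\mathrm{RM}=h\int_0^Te^{-hs}\,\mathbb E\big[\mathrm{ES}_s(M_{s+1}-M_s)\big]\,ds.\tag{1.4}$$

This formula charges news arriving at a date $s<1$ for only $s$ years. Revealing $X$ just after time $0$ thus makes (1.4) arbitrarily small. Apart from this edge effect, (1.4) reduces to (1.3).

**Proposition 1.1.** *Assume H1 and let $w_t=(1-e^{-h})e^{-ht}$. Then $\mathrm{RM}\le\overline R_w(\mu)$. If $M_s=0$ for $s<1$, then $\mathrm{RM}\ge\underline R_w(\mu)$. Both bounds are attained.*

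The proof is in Appendix A.1.

## 2. Extremal Information Flows

### 2.1. The Largest Risk Margin

Let $\varepsilon_1,\dots,\varepsilon_T$ be independent, each equal to $\kappa$ with probability $1-\alpha$ and to $-1$ otherwise. Set $Y:=\sum_tw_t\varepsilon_{t+1}$.

**Proposition 2.1.** *Under H1 and H2, the supremum $\overline R_w(\mu)$ is attained, and*

$$\overline R_w(\mu)=\int_0^1q_X(u)\,q_Y(u)\,du.$$

This is the maximal covariance argument of De Meyer [4] and Gensbittel [7], specialized to expected shortfall. We include it in Appendix A.1 for completeness. If $X$ has standard deviation $\sigma$, the Cauchy–Schwarz inequality gives $\overline R_w(\mu)\le\sigma(\kappa\sum_tw_t^2)^{1/2}$. In particular, $\mathrm{RM}\le\sigma\sqrt{\kappa\tanh(h/2)}$ for every maturity.

### 2.2. The Smallest Risk Margin

Set $c_+:=1$ and $c_-:=\kappa$.

**Definition 2.2.** A *one-jump model* is a model together with an $\mathcal F_0$-measurable sign $\eta$ and integrable $\mathcal F_t$-measurable variables $D_t\ge0$ such that, almost surely, for every $t<T$,

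$$\eta L_{t+1}=D_t\qquad\text{or}\qquad\big(\eta L_{t+1}\le0\ \text{ and }\ M_{t+1}=X\big).\tag{2.1}$$

Its *cost* is $\mathbb E\big[c_\eta\sum_tw_tD_t\big]$.

In such a model the direction is drawn once, at time $0$. The valuation moves in that direction by amounts known a year in advance. The first time it fails to do so, it reaches its final value. By (1.2), the risk margin is at most the cost.

**Theorem 2.3.** *Under H1 and H2, there is a one-jump model for $\mu$ whose cost and risk margin both equal $\underline R_w(\mu)$. If $\mu$ has finite support $A$, then also*

$$\underline R_w(\mu)=\sup_{g:A\to\mathbb R}\Big\{\int g\,d\mu-\varphi_0(0)\Big\},\tag{2.2}$$

*where $\varphi_0$ is obtained from $g$ by the one-dimensional recursion (A.1).*

The proof occupies Appendices A.2–A.4. Its main step shows that it is never optimal to reverse direction and continue.

## 3. Long-Horizon Analysis of the Smallest Risk Margin

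### 3.1. Identification of the Limit

For a finite centered measure $\nu$, put $C_\nu(z):=\int(x-z)^+\nu(dx)$ and $P_\nu(y):=\int(y-x)^+\nu(dx)$. For $z>0$, define

$$H_\nu(z):=\sup_{y<0}\frac{C_\nu(z)-P_\nu(y)}{z-y},\qquad G_\nu(z):=\nu((z,\infty))+H_\nu(z),\qquad\Gamma(\nu):=\int_0^\infty G_\nu(z)\,dz.\tag{3.1}$$

Letting $y\to-\infty$ shows that $H_\nu\ge0$. These quantities are positively homogeneous in $\nu$ and do not involve $\alpha$.

For a probability $\nu$, $G_\nu$ is the tail function of the maximum in Perkins' embedding [12, 15]. Thus $\Gamma(\nu)$ is the least expected maximum of a continuous martingale that starts at $0$ and ends with law $\nu$. The facts we need about $G_\nu$ are proved in Lemma A.4.

Write $\check\nu$ for the image of $\nu$ under $x\mapsto-x$, and set

$$W(\mu):=\inf\big\{\Gamma(\nu_+)+\kappa\,\Gamma(\check\nu_-):\ \nu_++\nu_-=\mu,\ \ \nu_\pm\text{ nonnegative and centered}\big\}.\tag{3.2}$$

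**Theorem 3.1.** *Under H1, $V_T(\mu)$ decreases to $W(\mu)$ as $T\to\infty$. If $\mu$ is carried by $[a,b]$, then*

$$V_T(\mu)\le W(\mu)+\frac{\max(b,\kappa|a|)}{T}.$$

*If H2 also holds, then for $1\le n\le T$,*

$$w_{T-1}\,W(\mu)\le\underline R_w(\mu)\le w_{T-n}\,V_n(\mu).\tag{3.3}$$

For the weights of Proposition 1.1 and $\mu\neq\delta_0$, (3.3) gives $\underline R_w(\mu)\sim he^{-hT}W(\mu)$ as $h\to0$ and $T\to\infty$. The results of this section are proved in Appendix A.5.

### 3.2. Role of the Confidence Level

The level enters (3.2) only through the price $\kappa$ of the falling direction. We now show that this direction is rarely worth using.

**Theorem 3.2.** *Assume H1 and $\alpha>1/2$. Let $K>0$ satisfy*

$$\frac1K\int_0^KG_\mu(z)\,dz\ \ge\ \kappa e^{1-\kappa}.\tag{3.4}$$

*Then*

$$\int_0^KG_\mu(z)\,dz\ \le\ W(\mu)\ \le\ \int_0^KG_\mu(z)\,dz+\frac{\mathbb E[(X-K)^+]}{1-\alpha}.$$

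*For every $\alpha>1/2$, the statement becomes false if the right-hand side of (3.4) is divided by $e$.*

Condition (3.4) holds as soon as $\mathbb E[X^+\wedge K]\ge\kappa e^{1-\kappa}K$. For $\alpha=97.5\%$ we have $\kappa e^{1-\kappa}\approx1.2\times10^{-15}$, so $K$ can be taken extremely far in the tail.

**Corollary 3.3.** *Assume H1 and $\alpha>1/2$.*

*(i) If $X\le b$ for some $b>0$ with $\mathbb E[X^+]\ge\kappa e^{1-\kappa}b$, then for every $T$,*

$$\Gamma(\mu)\le V_T(\mu)\le\Gamma(\mu)+b/T.$$

*(ii) If $X$ has standard deviation $\sigma$, then $\mathbb E[X^+]\le W(\mu)\le\Gamma(\mu)\le\sigma$.*

**Example 3.4.** For the uniform law on $[-1,1]$, we have $G_\mu(z)=1-\sqrt z$ on $(0,1)$ (see [11, Example 3.3]). Hence $W(\mu)=1/3$ for every $\alpha\ge77\%$, whereas revealing $X$ at once costs $\alpha$.

For a Gaussian law and $\alpha=99\%$, every jointly Gaussian model with unit weights costs at least $\mathrm{ES}(X)>2.66\,\sigma$, whereas $W(\mu)\le\sigma$.

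**Remark 3.5.** Both directions can be needed in (3.2). Suppose that $X\ge a$ and $\mathbb E[X^+\ln^+X^+]=\infty$. Then $H_\mu(z)\ge C_\mu(z)/(z-a)$, so $\Gamma(\mu)=\infty$. Also $\kappa\Gamma(\check\mu)\ge\kappa\mathbb E[X^+]$. On the other hand, (A.4) below shows that $W(\mu)=o(\kappa)$ as $\alpha\to1$.

## 4. Default Loss Case Study

Let $\mu_p$ be the law of $N-p$, where $N$ is the indicator of a default of probability $p\in(0,1)$. Let $\lambda>w_{T-1}$ solve $\prod_t\max(1,\lambda/w_t)=1/p$, and set

$$\Phi_w(p):=p\sum_{t=0}^{T-1}(\lambda-w_t)^+.$$

For unit weights, $\Phi_w(p)=Tp\,(p^{-1/T}-1)$.

**Theorem 4.1.** *Under H2,*

$$\underline R_w(\mu_p)=\min\{\Phi_w(p),\ \kappa\,\Phi_w(1-p)\},\qquad W(\mu_p)=\min\Big\{p\ln\frac1p,\ \kappa(1-p)\ln\frac1{1-p}\Big\}.$$

*Proof.* The number $\rho_t^*:=\max(1,\lambda/w_t)$ minimizes $w_t(\rho-1)-\lambda\ln\rho$ over $\rho\ge1$. Therefore $\sum_tw_t(\rho_t-1)\ge\Phi_w(p)/p$ whenever $\rho_t\ge1$ and $\prod_t\rho_t\ge1/p$.

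Take a one-jump model and put $N_t:=p+M_t$. Since $\mathbb E_0[N_T]=p$, conditioning on $\eta$ gives again a model for $\mu_p$. Suppose that $\eta=1$. On $\{N_T=1\}$ all the $N_t$ are positive, and $\rho_t:=1+D_t/N_t\ge N_{t+1}/N_t$. Moreover $\mathbb E[D_t]\ge\mathbb E[(\rho_t-1)\mathbb 1_{N_T=1}]$. The cost is thus at least $\Phi_w(p)$.

Equality holds when $N_{t+1}=\rho_t^*N_t$ with probability $1/\rho_t^*$ and $N_{t+1}=0$ otherwise. For $\eta=-1$, apply the same argument to $1-N_t$. Theorems 2.3 and 3.1 conclude. ∎

With unit weights, both candidates are easy to describe. In the falling model, default arrives without warning at a constant yearly hazard rate. In the rising model, each year either clears the obligor for good or multiplies its default probability by $p^{-1/T}$. The formulas also show that the rate $1/T$ in Theorem 3.1 cannot be improved.

For unit weights and $S$ binomial with parameters $(T,1-\alpha)$, Proposition 2.1 reads

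$$\overline R_w(\mu_p)=\frac1{1-\alpha}\sum_{k=1}^T\min\{p,\mathbb P(S\ge k)\}-Tp.$$

| $p$ | Minimum | Revealed at once | Constant hazard rate | Maximum |
|---|---|---|---|---|
| 0.1% | 0.010 | 0.039 | 0.039 | 0.113 |
| 1% | 0.058 | 0.390 | 0.388 | 0.769 |
| 10% | 0.259 | 0.900 | 3.718 | 4.053 |

TABLE 1. Sum of the expected yearly capitals for a unit default loss, with $T=10$ and $\alpha=97.5\%$. All models in a row have the same law of the total loss.

## 5. Conclusion and Perspectives

The law of a liability confines its risk margin to $[\underline R_w(\mu),\overline R_w(\mu)]$, and both ends are attained. These bounds require no nested simulation, so they provide a check on one. Their ratio exceeds ten in every row of Table 1.

The closest earlier results compare with ours as follows.

- The explicit formulas of [6] concern a recursive margin in Gaussian and autoregressive models. We allow all laws and all filtrations. Example 3.4 shows that this changes the lower bound even for a Gaussian liability.
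- The game-theoretic works [4, 7, 14] maximize the variation of a martingale. They supply Proposition 2.1, but their argument gives no lower bound.
- Hobson and Klimmek [10] obtain one-jump martingales and Perkins' embedding as extremizers for variance swaps, in the limit of continuous monitoring. Their costs are smooth functions of consecutive prices. Hobson [9] minimizes expected total variation when all marginals are prescribed. Our cost is nonlinear in the conditional law, Theorem 2.3 holds at every finite horizon, and the two directions can coexist.
- Drift followed by a conclusive jump is also optimal in Zhong's model of information acquisition [17], for a different objective.

For a general law at a finite horizon, we have the form of a minimizer but no closed formula for the minimum. Sharp bounds under a prescribed payment schedule also remain open.

## A. Appendix: Technical Developments

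### A.1. Proofs of Propositions 2.1 and 1.1

*Proof of Proposition 2.1.* Given a model, adjoin one independent uniform variable to the filtration at each date $1,\dots,T$. This does not change $R_w(M)$. The conditional distributional transform then provides an $\mathcal F_{t+1}$-measurable uniform variable $U_{t+1}$, independent of $\mathcal F_t$, such that $L_{t+1}$ is its own conditional quantile function evaluated at $U_{t+1}$.

The variables $\varepsilon_{t+1}:=(1-\alpha)^{-1}\mathbb 1_{U_{t+1}>\alpha}-1$ have the joint law specified in Section 2.1, and

$$\mathbb E[\mathrm{ES}_t(L_{t+1})]=\mathbb E[L_{t+1}\varepsilon_{t+1}]=\mathbb E[X\varepsilon_{t+1}].$$

Hence $R_w(M)=\mathbb E[XY]\le\int_0^1q_Xq_Y$, by the Hardy–Littlewood inequality. This part does not use $M_0=0$.

Conversely, take $X\sim\mu$ comonotone with $Y$. Let $\mathcal F_t=\sigma(\varepsilon_1,\dots,\varepsilon_t)$ for $t<T$, and reveal everything at $T$. The variable $1+\varepsilon_{t+1}$ has conditional mean $1$ and lies in $[0,(1-\alpha)^{-1}]$. So (1.1) gives $\mathrm{ES}_t(L_{t+1})\ge\mathbb E_t[L_{t+1}\varepsilon_{t+1}]$, and $R_w(M)\ge\mathbb E[XY]=\int_0^1q_Xq_Y$. ∎

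*Proof of Proposition 1.1.* Write $M^u:=(M_{u+t},\mathcal F_{u+t})_{t=0,\dots,T}$. Then

$$\mathrm{RM}=\int_0^1\frac{he^{-hu}}{1-e^{-h}}\,R_w(M^u)\,du.$$

The first part of the preceding proof gives $R_w(M^u)\le\overline R_w(\mu)$. If $M_u=0$, then $M^u$ is a model, so $R_w(M^u)\ge\underline R_w(\mu)$. For attainment, keep the extremal models of Proposition 2.1 and Theorem 2.3 constant between integer dates. ∎

### A.2. A Compactness Lemma

**Lemma A.1.** *Consider one-jump models whose terminal laws are uniformly integrable and converge weakly to $\mu$. Suppose that their costs have a finite lower limit $r$. Then there is a one-jump model for $\mu$ with cost at most $r$.*

*Proof.* Pass to a subsequence along which the costs tend to $r$. The vectors $(\eta^n,M^n,D^n)$ are bounded in $L^1$, so a further subsequence converges in law to some $(\eta,M,D)$. Condition (2.1) defines a closed set, so it holds in the limit. Fatou's lemma bounds the limiting cost by $r$.

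Let $\mathcal F_t$ be generated by $\eta$ and the $M_s,D_s$ with $s\le t$. For bounded continuous $f$,

$$\mathbb E\big[(M^n_{t+1}-M^n_t)\,f\big(\eta^n,(M_s^n,D_s^n)_{s\le t}\big)\big]=0.$$

The $M_t^n$ are conditional expectations of a uniformly integrable family, so they are uniformly integrable. The identity therefore passes to the limit, and $M$ is a martingale. ∎

### A.3. A Dynamic Programming Problem

Let $A$ be a finite set whose convex hull $I$ contains $0$. Extend a function $g:A\to\mathbb R$ to $I$ by $-\infty$. Set $\varphi_T:=g$ and, for $t<T$ and $x\in I$,

$$\varphi_t(x):=\max\Big\{(1-p)\varphi_{t+1}(y)+p\,\varphi_{t+1}(z)-w_t(z-y)\min(1-p,\kappa p)\Big\}.\tag{A.1}$$

The maximum is over $y\le z$ in $I$ and $p\in[0,1]$ with $(1-p)y+pz=x$, and $0\cdot(-\infty):=0$.

By backward induction, the expression in braces is upper semicontinuous on a compact set. So the maximum is attained, and $\varphi_t$ is upper semicontinuous. Moreover $g\le\varphi_{t+1}\le\varphi_t\le\max_Ag$. Choosing the endpoints of $I$ shows that $\varphi_t$ is bounded below for $t<T$.

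**Lemma A.2.** *Every model with $X\in A$ satisfies $\mathbb E[g(X)]-R_w(M)\le\varphi_0(0)$.*

*Proof.* For the law $(1-p)\delta_y+p\delta_z$, the minimum in (1.1) is attained at $y$ or $z$. Its expected shortfall thus exceeds its mean by $(z-y)\min(1-p,\kappa p)$.

Every law $\pi$ on $I$ with mean $x$ is a mixture of such laws with mean $x$ [13, Chapter 14]. By concavity of expected shortfall,

$$\int\varphi_{t+1}\,d\pi-w_t\big(\mathrm{ES}(\pi)-x\big)\le\varphi_t(x).$$

Apply this to the conditional law of $M_{t+1}$ given $\mathcal F_t$, take expectations, and sum over $t$. ∎

**Lemma A.3.** *Under H2, some one-jump model with $X\in A$ satisfies $\mathbb E[g(X)]-\mathrm{cost}=\varphi_0(0)$.*

*Proof.* For $y<x<z$ in $I$, write

$$\ell_t(y,x,z):=\frac{z-x}{z-y}\,\varphi_{t+1}(y)+\frac{x-y}{z-y}\,\varphi_{t+1}(z),$$

$$J_t^+(y,x,z):=\ell_t(y,x,z)-w_tc_+(z-x),\qquad J_t^-(y,x,z):=\ell_t(y,x,z)-w_tc_-(x-y).$$

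These are the values of a *rising* and of a *falling* move from $x$ to $\{y,z\}$. By (A.1), $\varphi_t(x)$ is the maximum of $\varphi_{t+1}(x)$ and of all the $J_t^\pm(y,x,z)$. Call $x$ *terminal at $t$* if $x\in A$ and $\varphi_t(x)=g(x)$. Such a point is terminal at all later dates.

**Step 1. Nonterminal points.** Suppose that $\varphi_t(x)>g(x)$. Let $s$ be the last date with $\varphi_s(x)=\varphi_t(x)$. Then $t\le s<T$, and

$$\varphi_t(x)=\varphi_s(x)=J_s^\pm(y,x,z)$$

for some sign and some $y<x<z$. On $(y,z)$ we have $J_s^\pm(y,\cdot,z)\le\varphi_s\le\varphi_t$. So $x$ is interior to $I$, and near $x$ the function $\varphi_t$ has an affine minorant that is exact at $x$.

**Step 2. The jump can be made final.** Suppose that $\varphi_t(x)=J_t^+(y,x,z)$. We claim that $y$ can be chosen terminal at $t+1$.

Let $\ell$ be the affine function that agrees with $\varphi_{t+1}$ at $y$ and $z$. The charge $w_tc_+(z-x)$ does not depend on $y$. Optimality therefore forces $\varphi_{t+1}\le\ell$ on $I\cap(-\infty,x)$, and any point of equality there can replace $y$. By upper semicontinuity there is a smallest such point, which we now call $y$.

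If $y$ were not terminal at $t+1$, Step 1 would give an affine minorant of $\varphi_{t+1}$ on a neighborhood of $y$, exact at $y$. This minorant lies below $\ell$ and touches it at $y$, so it equals $\ell$. Then $\varphi_{t+1}=\ell$ near $y$, which contradicts minimality.

**Step 3. The direction is never reversed.** Let $\varphi_t(x)=J_t^+(y,x,z)$ with $y$ terminal at $t+1$. Suppose, for a contradiction, that $\varphi_{t+1}(z)=J_s^-(y',z,z')$ for some $s\ge t+1$ and $y'<z<z'$. Let $m$ be the slope of the affine function $f:=J_s^-(y',\cdot,z')$, and set

$$m_-:=\frac{\varphi_{t+1}(z)-g(y)}{z-y},\qquad m_+:=\frac{\varphi_{s+1}(z')-\varphi_{t+1}(z)}{z'-z}.$$

The chord $\ell_s(y',\cdot,z')$ has slope $m+w_sc_-$ and lies above $\varphi_{t+1}(z)$ at $z$. Hence $m_+\ge m+w_sc_-$.

Near $z$ we have $f\le\varphi_{t+1}$, with equality at $z$. So the function

$$u\mapsto g(y)+\frac{x-y}{u-y}\big(f(u)-g(y)\big)-w_tc_+(u-x)$$

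is at most $J_t^+(y,x,u)\le\varphi_t(x)$ near $z$, and equals $\varphi_t(x)$ at $z$. Its derivative vanishes at $z$, which gives

$$m-m_-=w_tc_+\,\frac{z-y}{x-y}>w_tc_+\ge w_sc_+.$$

Altogether,

$$m_+-m_->w_s(c_++c_-).\tag{A.2}$$

Now consider moving from $z$ to $\{y,z'\}$ at date $s$. Put $d:=z-y$ and $d':=z'-z$. Since $\varphi_{s+1}(y)=g(y)$,

$$\ell_s(y,z,z')=\varphi_{t+1}(z)+\frac{dd'}{d+d'}\,(m_+-m_-).$$

We also have $J_s^\pm(y,z,z')\le\varphi_s(z)\le\varphi_{t+1}(z)$. Therefore

$$\frac{dd'}{d+d'}\,(m_+-m_-)\le w_s\min(c_+d',c_-d)\le w_s(c_++c_-)\,\frac{dd'}{d+d'}.\tag{A.3}$$

The last inequality bounds the minimum by the average with weights $d/(d+d')$ and $d'/(d+d')$. This contradicts (A.2).

Steps 2 and 3 use no property of $c_+$ and $c_-$ other than positivity. By reflection, they also hold for falling moves.

**Step 4. Construction.** Start from $0$ at date $0$. At a terminal point, stay forever. At any other point, wait until the date given by Step 1 and make the optimal move, choosing its jump target by Step 2. The value function is finite at every point reached, so the final position lies in $A$.

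By Step 3, all moves have the direction $\eta$ of the first one. Set $D_t=z-x$ at a rising move, $D_t=x-y$ at a falling move, and $D_t=0$ otherwise. Then (2.1) holds, and

$$\varphi_t(M_t)=\mathbb E_t[\varphi_{t+1}(M_{t+1})]-w_tc_\eta D_t.$$

Taking expectations and summing over $t$ proves the lemma. ∎

### A.4. Proof of Theorem 2.3

**Finite support.** Let $A$ be the support of $\mu$. Let $\mathcal K\subset\mathbb R^A\times\mathbb R$ be the set of pairs $(\nu,r)$ such that $\nu$ is a centered law on $A$ having a one-jump model of cost at most $r$. This set is convex, by mixing at time $0$, and closed, by Lemma A.1. It contains $(\mu,r)$ for large $r$: draw a centered two-point component of $\mu$ at time $0$, and reveal $X$ at time $1$.

Let $r_*$ be the least $r$ with $(\mu,r)\in\mathcal K$, and take $r<r_*$. Strict separation gives $g\in\mathbb R^A$ and $\theta\in\mathbb R$ such that

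$$\int g\,d\mu-\theta r>\sup_{(\nu,r')\in\mathcal K}\Big\{\int g\,d\nu-\theta r'\Big\}.$$

Testing with $(\mu,r_*)$ shows that $\theta>0$, so we may take $\theta=1$. By Lemma A.3, the right-hand side is at least $\varphi_0(0)$. Thus the supremum in (2.2) exceeds every $r<r_*$.

By Lemma A.2 that supremum is at most $\underline R_w(\mu)$, and by (1.2) we have $\underline R_w(\mu)\le r_*$. The three numbers are therefore equal.

**General case.** Let $M$ be any model for $\mu$. Consider the bounded variable

$$X\mathbb 1_{|X|\le n}-\mathbb E_0\big[X\mathbb 1_{|X|\le n}\big].$$

Round it without bias to a neighboring point of $n^{-1}\mathbb Z$, using an independent uniform variable adjoined to $\mathcal F_T$. The result $X^n$ takes finitely many values, satisfies $\mathbb E_0[X^n]=0$, and tends to $X$ in $L^1$. For $M_t^n:=\mathbb E_t[X^n]$,

$$|R_w(M^n)-R_w(M)|\le\frac{2\sum_tw_t}{1-\alpha}\,\mathbb E|X^n-X|\longrightarrow0.$$

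By the first part, the law of $X^n$ has a one-jump model of cost at most $R_w(M^n)$. Lemma A.1 then gives a one-jump model for $\mu$ of cost at most $R_w(M)$.

Apply this to a minimizing sequence of models, and use Lemma A.1 once more. We obtain a one-jump model of cost at most $\underline R_w(\mu)$. By (1.2), its cost and its margin both equal $\underline R_w(\mu)$. ∎

### A.5. Proofs of the Results of Section 3

The following lemma is a static form of the bound of Perkins [15]; see also [2, 12].

**Lemma A.4.** *Let $X$ have a centered law $\nu$ with quantile function $q$, and let $z>0$.*

*(i) If an event $B$ contains $\{X>z\}$ and $\mathbb E[(X-z)\mathbb 1_B]\le0$, then $\mathbb P(B)\ge G_\nu(z)$.*

*(ii) $H_\nu$ is nonincreasing. If $X=q(U)$ with $U$ uniform, the events $B_z:=\{X>z\}\cup\{U<H_\nu(z)\}$ decrease in $z$ and satisfy*

$$\mathbb P(B_z)=G_\nu(z),\qquad\mathbb E[(X-z)\mathbb 1_{B_z}]=0.$$

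*When $C_\nu(z)>0$, the supremum in (3.1) is attained at $y(z):=q(H_\nu(z))<0$.*

*Proof.* (i) Let $B':=B\setminus\{X>z\}$. For every $y<0$,

$$C_\nu(z)\le\mathbb E[(z-X)\mathbb 1_{B'}]\le(z-y)\,\mathbb P(B')+P_\nu(y).$$

Hence $\mathbb P(B')\ge H_\nu(z)$.

(ii) Let $u_0:=\nu((-\infty,0))$. On $[0,u_0]$, the map $u\mapsto\int_0^u(z-q)$ increases strictly and continuously from $0$ to $zu_0+C_\nu(0)$. So it takes the value $C_\nu(z)$ at a unique point $u(z)$, which is nonincreasing in $z$.

The disjoint union $B=\{X>z\}\cup\{U<u(z)\}$ satisfies $\mathbb E[(X-z)\mathbb 1_B]=0$. Hence $u(z)\ge H_\nu(z)$ by (i). If $C_\nu(z)=0$, both sides vanish. Otherwise $0<u(z)<u_0$. With $y=q(u(z))<0$, the equation defining $u(z)$ reads $(z-y)u(z)+P_\nu(y)=C_\nu(z)$. Thus $u(z)=H_\nu(z)$ in both cases. ∎

*Proof of Theorem 3.1.* **Lower bound.** Consider first a one-jump model for a law $\nu$ with $\eta\equiv1$. For $z>0$, let $\tau$ be the first $t<T$ with $M_t+D_t>z$, and let $B$ be the event that such a $t$ exists.

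Since $M_{t+1}\le M_t+D_t$, we have $M_\tau\le z$ on $B$ and $X\le z$ off $B$. For the same reason, $B\subset\{\sum_tD_t>z\}$. Optional stopping gives $\mathbb E[(X-z)\mathbb 1_B]\le0$. Applying Lemma A.4(i) and integrating in $z$, we get

$$\mathbb E\Big[\sum_tD_t\Big]\ge\Gamma(\nu).$$

Now take the minimizer of Theorem 2.3 for unit weights. The measures $\nu_\pm:=\mathbb P(X\in\cdot\,,\eta=\pm1)$ are centered, because $\eta$ is $\mathcal F_0$-measurable. Apply the last inequality to $M$ given $\eta=1$, and to $-M$ given $\eta=-1$. By homogeneity,

$$V_T(\mu)\ge\Gamma(\nu_+)+\kappa\Gamma(\check\nu_-)\ge W(\mu).$$

**Upper bound.** Fix a centered law $\nu$, a number $K>0$ and an integer $n\ge1$. Put $\delta:=K/n$, and use the events of Lemma A.4(ii), with $B_0:=\Omega$. At each date $t\le n$, reveal whether $B_{t\delta}$ occurs, and reveal $U$ if it does not. At date $n+1$, reveal $U$.

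For $t\le n$, we then have $M_t=t\delta$ on $B_{t\delta}$, and $M_t=X\le t\delta$ off $B_{t\delta}$. So $L_{t+1}\le\delta\mathbb 1_{B_{t\delta}}$ for $t<n$. Also $\mathbb E[L_{n+1}^+]=\mathbb E[L_{n+1}^-]=C_\nu(K)$. By (1.2) and the monotonicity of $G_\nu$,

$$V_{n+1}(\nu)\le\int_0^KG_\nu+\frac Kn+\frac{C_\nu(K)}{1-\alpha}.\tag{A.4}$$

Using $-M$ instead of $M$,

$$V_{n+1}(\check\nu)\le\kappa\Big(\int_0^KG_\nu+\frac Kn\Big)+\frac{C_\nu(K)}{1-\alpha}.\tag{A.5}$$

If $X\le K$, then $M_n=X$, and both bounds hold for $V_n$.

Given $\mu=\nu_++\nu_-$, draw the component at time $0$. Use (A.4) for the normalized $\nu_+$, and (A.5) with $\nu$ the normalized $\check\nu_-$. The choice $K=\sqrt n$ gives $\limsup_TV_T(\mu)\le W(\mu)$. The choices $K=b$ and $K=|a|$ give the stated rate, the case $\mu=\delta_0$ being trivial.

Idle years cost nothing, so $V_T$ is nonincreasing. Waiting $T-n$ years gives the upper bound in (3.3). The lower bound holds because every term of (1.3) is nonnegative. ∎

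*Proof of Theorem 3.2.* The upper bound follows from (A.4) as $n\to\infty$.

For the lower bound, drop the index $\mu$. The function $G$ vanishes beyond the right endpoint of the support, so we may assume that $K$ does not exceed this endpoint. Then $C>0$ and $0<G\le1$ on $(0,K)$. With $y(\cdot)$ as in Lemma A.4, put

$$\Lambda(z):=\int_0^z\frac{dr}{r-y(r)},\qquad\lambda:=\Lambda(K).$$

**Step 1. We show that $1+\lambda\le\kappa$.** The function

$$r\mapsto H(r)-\frac{C(r)-P(y(z))}{r-y(z)}$$

is nonnegative and vanishes at $r=z$. At almost every $z$ both $H$ and $C$ are differentiable, and we obtain

$$G'(z)\le H'(z)=-\frac{G(z)}{z-y(z)}.$$

Since $-\ln G$ is nonnegative and nondecreasing, it follows that $\Lambda\le-\ln G$ on $(0,K)$. Since $y<0$, we also have $\lambda\le\Lambda(z)+\ln(K/z)$. Hence $\lambda$ is finite and $G(z)\le\min(1,Ke^{-\lambda}/z)$. Integrating and using (3.4),

$$\kappa e^{1-\kappa}\le\frac1K\int_0^KG\le(1+\lambda)e^{-\lambda}.$$

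The right-hand side is strictly decreasing in $\lambda\ge0$ and equals $\kappa e^{1-\kappa}$ at $\lambda=\kappa-1$. This proves the claim.

**Step 2. Splitting does not help.** Let $\mu=\nu_++\nu_-$ as in (3.2). Choosing $y=y(z)$ in the definition of $H_{\nu_+}$ gives

$$G_{\nu_+}(z)\ge G(z)-\nu_-((z,\infty))-\frac{C_{\nu_-}(0)}{z-y(z)}.$$

Hence $\Gamma(\nu_+)\ge\int_0^KG-(1+\lambda)C_{\nu_-}(0)$. Moreover $\Gamma(\check\nu_-)\ge P_{\nu_-}(0)=C_{\nu_-}(0)$. By Step 1,

$$\Gamma(\nu_+)+\kappa\Gamma(\check\nu_-)\ge\int_0^KG.$$

**Step 3. Sharpness.** Take $\mu=\mu_p$ with $p=e^{-\kappa}$, and $K=1-p$. Then $G(z)=p/(p+z)$ on $(0,K)$, so $\int_0^KG=\kappa p\ge\kappa e^{-\kappa}K$. The same computation for $\check\mu=\mu_{1-p}$ gives

$$W(\mu)\le\kappa\Gamma(\check\mu)=\kappa(1-p)\ln\frac1{1-p}<\kappa p.\qquad∎$$

*Proof of Corollary 3.3.* (i) We have $\Gamma(\mu)=\int_0^bG_\mu\ge\mathbb E[X^+]$. So Theorem 3.2 applies with $K=b$, and gives $V_T(\mu)\ge W(\mu)=\Gamma(\mu)$. The upper bound is the bounded case of (A.4).

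(ii) The first inequality follows from $\Gamma(\nu)\ge C_\nu(0)=P_\nu(0)$ and $\kappa\ge1$. The second follows from the choice $\nu_-=0$.

The third is the maximal inequality of Dubins and Schwarz [5], which has a short proof here. Put $S:=\int_0^K\mathbb 1_{B_z}\,dz$. By Lemma A.4(ii),

$$\mathbb E[XS]=\int_0^Kz\,G_\mu(z)\,dz=\tfrac12\,\mathbb E[S^2].$$

Thus $\mathbb E[(S-X)^2]=\sigma^2$, and $\int_0^KG_\mu=\mathbb E[S-X]\le\sigma$. Let $K\to\infty$. ∎

## References

[1] D. Barrera, S. Crépey, B. Diallo, G. Fort, E. Gobet, and U. Stazhynski. Stochastic approximation schemes for economic capital and risk margin computations. *ESAIM: Proceedings and Surveys*, 65:182–218, 2019.

[2] H. Brown, D. Hobson, and L. C. G. Rogers. Robust hedging of barrier options. *Mathematical Finance*, 11(3):285–314, 2001.

[3] S. Crépey, N. Frikha, A. Louzi, and J. Spence. Adaptive multilevel stochastic approximation of the value-at-risk. arXiv:2408.06531.

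[4] B. De Meyer. Price dynamics on a stock market with asymmetric information. *Games and Economic Behavior*, 69(1):42–71, 2010.

[5] L. E. Dubins and G. Schwarz. A sharp inequality for sub-martingales and stopping-times. *Astérisque*, 157–158:129–145, 1988.

[6] H. Engsner, M. Lindholm, and F. Lindskog. Insurance valuation: a computable multi-period cost-of-capital approach. *Insurance: Mathematics and Economics*, 72:250–264, 2017.

[7] F. Gensbittel. Covariance control problems over martingales with fixed terminal distribution arising from game theory. *SIAM Journal on Control and Optimization*, 51(2):1152–1185, 2013.

[8] M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7(2):497–525, 2019.

[9] D. Hobson. Mimicking martingales. *Annals of Applied Probability*, 26(4):2273–2303, 2016.

[10] D. Hobson and M. Klimmek. Model-independent hedging strategies for variance swaps. *Finance and Stochastics*, 16:611–649, 2012.

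[11] D. Hobson and M. Klimmek. Maximizing functionals of the maximum in the Skorokhod embedding problem and an application to variance swaps. *Annals of Applied Probability*, 23(5):2020–2052, 2013.

[12] D. Hobson and J. L. Pedersen. The minimum maximum of a continuous martingale with given initial and terminal laws. *Annals of Probability*, 30(2):978–999, 2002.

[13] O. Kallenberg. *Foundations of Modern Probability*. Springer, second edition, 2002.

[14] J.-F. Mertens and S. Zamir. The maximal variation of a bounded martingale. *Israel Journal of Mathematics*, 27:252–276, 1977.

[15] E. Perkins. The Cereteli–Davis solution to the $H^1$-embedding problem and an optimal embedding in Brownian motion. In *Seminar on Stochastic Processes, 1985*, pages 172–223. Birkhäuser, 1986.

[16] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26(7):1443–1471, 2002.

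[17] W. Zhong. Optimal dynamic information acquisition. *Econometrica*, 90(4):1537–1582, 2022.
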